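\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tz}{\tilde z}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Lower bounds on the pointwise iteration-complexity of black-box and of regularized non-Euclidean HPE methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast a small residual for a maximal monotone inclusion can be obtained from non-Euclidean hybrid proximal extragradient (HPE) steps with a constant stepsize and a fixed relative error tolerance $\sigma\in(0,1)$. The distance generating function is smooth and strongly convex on the whole space, with condition number $\kappa$, and the dimension is unrestricted. Let $N$ be the normalized reciprocal of the target residual. It is shown that the best deterministic or randomized method which uses such steps as a black box needs $\Theta(\min\{N^2,\sqrt\kappa N\})$ of them in the worst case, whereas $\Theta(N)$ exact steps are necessary and sufficient for every $\kappa$. Thus relative errors, which cost only a constant factor in the Euclidean case, can rule out acceleration altogether. The regularized framework of Gon\c calves, Melo and Monteiro is not a black-box method. Its worst case, without summable errors and for $\kappa\le N^3$, is shown to be $\Theta(Q\log(1+N^2/Q))$ where $Q=N+\sqrt{\kappa N}$. Finally, an example with unit dual stepsize shows that the logarithmic factor in the bound for their regularized ADMM is attained.
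\end{abstract}

\section{Introduction}\label{sec:int}

This paper is concerned with the number of inexact Bregman proximal steps needed to approximately solve the monotone inclusion problem (MIP)
\begin{equation}\label{mip}
0\in T(z),
\end{equation}
where $T$ is a maximal monotone operator on a finite-dimensional inner product space $\Z$. Let $\|\cdot\|$ be a norm on $\Z$ with dual norm $\|\cdot\|_*$. Let $w:\Z\to\R$ be \emph{$(m,M)$-regular}, i.e., $m$-strongly convex with $M$-Lipschitz gradient, and let $(dw)_z(z'):=w(z')-w(z)-\inner{\nabla w(z)}{z'-z}$. A point $z_0$ is given, and $T$ is assumed to have a zero $z^*$ with $(dw)_{z_0}(z^*)\le d_0$.

Fix a stepsize $\lambda>0$ and a tolerance $\sigma\in[0,1)$. A non-Euclidean hybrid proximal extragradient (NE-HPE) step from $z_-$ is a triple $(\tz,z_+,\varepsilon)$ with $\varepsilon\ge0$ and
\begin{equation}\label{step}
r:=\frac{\nabla w(z_-)-\nabla w(z_+)}{\lambda}\in T^{[\varepsilon]}(\tz),\qquad
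(dw)_{z_+}(\tz)+\lambda\varepsilon\le\sigma(dw)_{z_-}(\tz),
\end{equation}
where $T^{[\varepsilon]}$ is the $\varepsilon$-enlargement of $T$. For $\sigma=0$ it is an exact Bregman proximal step. We call $z$ a \emph{$\rho$-solution} if some pair $(r,\varepsilon)$ satisfies
\begin{equation}\label{sol}
r\in T^{[\varepsilon]}(z),\qquad \|r\|_*\le\rho,\qquad \varepsilon\le\lambda\rho^2/M .
\end{equation}
All our bounds are expressed through $\sigma$ and the scale-free quantities
\[
\kappa:=\frac Mm,\qquad N:=\frac{\sqrt{Md_0}}{\lambda\rho}.
\]

The HPE error condition is due to Solodov and Svaiter \cite{SS99}, and its non-Euclidean versions appear in \cite{SS00,KM}. In the Euclidean case, iterating \eqref{step} has pointwise complexity $\cO(N^2)$ \cite{MS}, and regularization lowers it to $\cO(N\log N)$ \cite{AMS}. Gon\c calves, Melo and Monteiro \cite{GMM} introduced regular distance generating functions and extended the latter result to them. In our setting, their Theorem~3.3 gives the bound
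\begin{equation}\label{gmm}
\cO\big(\kappa^{3/2}N\log(\kappa N^2)\big).
\end{equation}
They deduce from it an $\cO(\rho^{-1}\log\rho^{-1})$ bound for a dynamic regularized alternating direction method of multipliers (DR-ADMM).

The Euclidean case has since been settled by anchoring. Papers \cite{Kim,Lieder} show that $\cO(N)$ exact proximal steps suffice, and \cite{PR} gives a matching lower bound for deterministic methods. The logarithm is removed for an accelerated ADMM in \cite{SYZZ}, and for an anchored framework with relative errors in \cite{JY}. Paper \cite{Chen} derives several anchored methods by regularizing the operator. One attraction of Halpern-type anchoring is that it only changes the points at which an existing solver is called. In contrast, \cite{GMM} requires a solver for the regularized operator, and redesigns the ADMM subproblems for this reason. Two questions arise. Can the acceleration of \cite{GMM} be obtained from the steps \eqref{step} alone? And how much of \eqref{gmm} reflects the actual behavior of that framework?

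Sections~\ref{sec:up} and~\ref{sec:low} answer the first question. A \emph{$\sigma$-oracle} for $T$ is any map assigning to each $z_-$ a triple that satisfies \eqref{step}. A \emph{black-box method} knows $w$, $z_0$ and all scalar parameters and may perform arbitrary computations, but it learns about $T$ only by calling a $\sigma$-oracle at points of its choice. We show that, with no restriction on the dimension, the optimal worst-case number of calls is
\begin{equation}\label{main}
\Theta(N)\ \text{ if }\sigma=0,\qquad
\Theta\big(\min\{N^2,\sqrt\kappa\,N\}\big)\ \text{ for each fixed }\sigma\in(0,1).
\end{equation}
In particular, when $\kappa\ge N^2$, any fixed positive tolerance makes the unaccelerated NE-HPE method optimal up to a constant. The lower bound holds for randomized methods and for an explicit separable $w$.

Section~\ref{sec:reg} answers the second question. For fixed $\sigma\in(0,1)$, no summable errors and $\kappa\le N^3$, the worst case of the framework of \cite{GMM} is
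\[
\Theta\big(Q\log(1+N^2/Q)\big),\qquad Q:=N+\sqrt{\kappa N}.
\]
Hence \eqref{gmm} can be improved considerably, but neither the dependence on $\kappa$ nor the logarithm can be dropped. The bound for the DR-ADMM class is shown to be attained.

The closest earlier lower bounds known to us are \cite{PR}, for exact Euclidean steps, and \cite{DTAB,AO}, which rule out acceleration for relatively smooth convex minimization with exact gradients. The obstruction in \eqref{main} is different, since it disappears if either the steps are exact or $w$ is Euclidean. Our proofs borrow the shift operator of \cite{PR}, the idea of a nearly degenerate kernel from \cite{DTAB}, the hiding of a chain from randomized methods as in \cite{WS,CDHS}, and the recursive regularization of \cite{AZ,CL}.

Subsection~\ref{sec:bas} fixes the notation. Two standard auxiliary results are proved in the appendix.

\subsection{Notation and basic facts}\label{sec:bas}

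Recall that $r\in T^{[\varepsilon]}(z)$ means that $\inner{r-r'}{z-z'}\ge-\varepsilon$ whenever $r'\in T(z')$.

For $s>0$, replacing $w$ and $T$ by $w(s\,\cdot)/(Ms^2)$ and $\lambda T(s\,\cdot)/(Ms)$ turns $(M,\lambda,d_0,\rho)$ into $(1,1,d_0/(Ms^2),\lambda\rho/(Ms))$. It preserves $\sigma$, $\kappa$, $N$ and all the methods below. In the proofs we therefore assume that
\[
M=\lambda=1,\qquad m=1/\kappa,\qquad N=\sqrt{d_0}/\rho,
\]
and we may also prescribe the value of $d_0$.

It is convenient to work with gradients. Let $w^*$ be the conjugate of $w$ and set
\[
V(z,u):=w(z)+w^*(u)-\inner uz ,
\]
so that $V(z,\nabla w(z'))=(dw)_{z'}(z)$. The function $V(z,\cdot)$ is convex, and
\begin{equation}\label{four}
\inner{u-v}{z-z'}=V(z',u)-V(z,u)-V(z',v)+V(z,v).
\end{equation}

\begin{lemma}\label{lem:basic}
For all $z,z',u,v,g\in\Z$:
\begin{itemize}
\item[(a)] $\|u-\nabla w(z)\|_*^2\le2V(z,u)$ and $\|z-z'\|^2\le2\kappa V(z,\nabla w(z'))$;
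\item[(b)] $V(z,u+g)^{1/2}\le V(z,u)^{1/2}+\sqrt{\kappa/2}\,\|g\|_*$;
\item[(c)] if $A$ is maximal monotone, $0\in A(z)$ and $\nu>0$, then $A+\nu(\nabla w-v)$ is maximal monotone, has a unique zero $\bar z$, and $V(z,\nabla w(\bar z))+V(\bar z,v)\le V(z,v)$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app}. Since $\nabla w$ is a bijection, we may say that the oracle is \emph{called at} $u=\nabla w(z_-)$ and returns $(\tz,u^+,\varepsilon)$, where $u^+=\nabla w(z_+)$. Then \eqref{step} reads
\begin{equation}\label{dstep}
r=u-u^+\in T^{[\varepsilon]}(\tz),\qquad V(\tz,u^+)+\varepsilon\le\sigma V(\tz,u).
\end{equation}
By Lemma~\ref{lem:basic}(a) and the triangle inequality, the inequality in \eqref{dstep} implies
\begin{equation}\label{res}
\max\{\|r\|_*^2,\varepsilon\}\le8V(\tz,u).
\end{equation}
We write $u_0:=\nabla w(z_0)$.

\section{An anchored black-box framework for solving MIPs}\label{sec:up}

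This section proves the upper bounds in \eqref{main} by means of the following method.

\medskip\noindent
\fbox{\begin{minipage}{0.96\textwidth}
{\bf Framework A} (An anchored black-box NE-HPE framework for \eqref{mip}).

Stop as soon as some call yields a triple $(\tz,r,\varepsilon)$ satisfying \eqref{sol}.
\begin{itemize}
\item[(0)] Set $J=0$;
\item[(1)] set $u=u_0$ and repeat $2^J$ times: call the oracle at $u$ and set $u\leftarrow u^+$;
\item[(2)] set $a_0=v_0=u_0$ and, for $j=0,\dots,J$, perform the following stage:
\begin{itemize}
\item[(a)] set $\mu_j=2^{j-J}$ and $u=v_j$;
\item[(b)] repeat $3/\mu_j$ times: call the oracle at $(1-\mu_j)u+\mu_ja_j$ and set $u\leftarrow u^+$;
\item[(c)] set $v_{j+1}=u$ and $a_{j+1}=(a_j+v_{j+1})/2$;
\end{itemize}
\item[(3)] set $J\leftarrow J+1$ and return to step 1.
\end{itemize}
\end{minipage}}

\medskip
Two remarks are in order. First, step 1 is the plain NE-HPE method, while step 2 imitates recursive regularization \cite{AZ,CL} using calls for $T$ only. Second, the framework does not use $d_0$, $m$ or $\sigma$.

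The first result measures the price of anchoring outside the oracle in terms of
\[
\Gamma:=\frac{\sigma\kappa}{1-\sigma}.
\]

\begin{lemma}\label{lem:one}
Let $\mu\in(0,1]$ and $a,u\in\Z$. Let $\bar z$ be the zero of $T+\mu(\nabla w-a)$, and put $\bar u=\nabla w(\bar z)$ and $g=\mu(\bar u-a)$. Suppose that a call at $q=(1-\mu)u+\mu a$ returns $(\tz,u^+,\varepsilon)$, and let $r=q-u^+$ and $B=(1-\mu)V(\tz,u)+\mu V(\tz,\bar u)$. Then
\begin{align}
V(\bar z,u^+)+\tfrac{1-\sigma}2B&\le(1-\mu)V(\bar z,u)+\Gamma\|g\|_*^2,\label{one1}\\
\max\{\|r\|_*^2,\varepsilon\}&\le12B+6(1+\Gamma)\|g\|_*^2.\label{one2}
\end{align}
\end{lemma}
\begin{proof}
Since $q+g=(1-\mu)u+\mu\bar u$, convexity gives $V(\tz,q+g)\le B$. Lemma~\ref{lem:basic}(b) and the inequality $\sigma(x+y)^2\le\frac{1+\sigma}2x^2+\frac{2\sigma}{1-\sigma}y^2$ then yield
\begin{equation}\label{one3}
V(\tz,u^+)+\varepsilon\le\sigma V(\tz,q)\le\tfrac{1+\sigma}2B+\Gamma\|g\|_*^2 .
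\end{equation}
We have $-g\in T(\bar z)$ and $r+g=(1-\mu)(u-u^+)+\mu(\bar u-u^+)$. Hence, by \eqref{four},
\[
-\varepsilon\le\inner{r+g}{\tz-\bar z}=(1-\mu)V(\bar z,u)-B-V(\bar z,u^+)+V(\tz,u^+).
\]
Together with \eqref{one3}, this proves \eqref{one1}. Next, Lemma~\ref{lem:basic}(a) gives $\|r\|_*\le\|g\|_*+\sqrt{2B}+\sqrt{2V(\tz,u^+)}$, so that $\|r\|_*^2\le3\|g\|_*^2+6B+6V(\tz,u^+)$. Now \eqref{one2} follows from \eqref{one3}.
\end{proof}

\begin{lemma}\label{lem:stage}
If $2^J\ge100(1+\Gamma)$, then some call in a complete execution of step 2 satisfies
\[
\max\{\|r\|_*^2,\varepsilon\}\le\frac{300^2(1+\Gamma)\,d_0}{(1-\sigma)4^J}.
\]
\end{lemma}
\begin{proof}
Let $S_j=\mu_j(\nabla w-a_j)$, let $\bar z_j$ be the zero of $T+S_j$, and let $\bar z_{-1}=z^*$. Define
\[
\bar u_j=\nabla w(\bar z_j),\quad g_j=S_j(\bar z_j),\quad \Delta_j=V(\bar z_{j-1},v_j),\quad b_j=\mu_j\sqrt{\Delta_j},\quad P_j=\|g_j\|_*+b_j .
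\]
As $S_{j+1}=S_j+\mu_j(\nabla w-v_{j+1})$, Lemma~\ref{lem:basic}(c) shows that
\begin{equation}\label{st1}
V(\bar z_{j-1},\bar u_j)+V(\bar z_j,v_j)\le\Delta_j,\qquad j=0,\dots,J.
\end{equation}
In particular, $P_0\le(1+\sqrt2)\mu_0\sqrt{d_0}$. For $j<J$ we have
\[
g_{j+1}-g_j=\mu_j(\bar u_{j+1}-\bar u_j)+\mu_j(\bar u_{j+1}-v_{j+1}),
\]
so \eqref{st1} and Lemma~\ref{lem:basic}(a) give $\|g_{j+1}-g_j\|_*\le2\mu_j\sqrt{\Delta_{j+1}}=b_{j+1}$. Iterating \eqref{one1} through stage $j$ and using $(1-\mu_j)^{3/\mu_j}\le1/16$, we get $\Delta_{j+1}\le\Delta_j/16+\Gamma\|g_j\|_*^2/\mu_j$. Hence $b_{j+1}\le b_j/2+2\sqrt{\Gamma\mu_j}\,\|g_j\|_*$, and
\[
P_{j+1}\le\|g_j\|_*+2b_{j+1}\le\big(1+4\sqrt{\Gamma\mu_j}\big)P_j .
\]

By the assumption on $J$, there is an index $j$ with $1/200<(1+\Gamma)\mu_j\le1/100$. For this index, $\sum_{i<j}4\sqrt{\Gamma\mu_i}\le0.4/(\sqrt2-1)<1$, and so $P_j\le \mathrm eP_0\le7\mu_0\sqrt{d_0}$. Summing \eqref{one1} over the $3/\mu_j$ calls of stage $j$, we find a call for which
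\[
\frac{1-\sigma}2B\le\frac{b_j^2}{3\mu_j}+\Gamma\|g_j\|_*^2\le67(1+\Gamma)P_j^2 .
\]
By \eqref{one2}, this call has $\max\{\|r\|_*^2,\varepsilon\}\le1614(1+\Gamma)P_j^2/(1-\sigma)$. Finally, $1614\cdot49\le300^2$.
\end{proof}

\begin{theorem}\label{th:up}
If $N\ge1$ and $\sigma\in[0,1)$, then Framework A with any $\sigma$-oracle finds a $\rho$-solution within
\[
\cO\Big(\frac1{1-\sigma}\min\big\{N^2,\,(1+\sqrt{\sigma\kappa})N\big\}\Big)
\]
calls, where the hidden constant is absolute.
\end{theorem}
\begin{proof}
Steps 1 and 2 make at most $7\cdot2^J$ calls, so it suffices to bound the final value of $2^J$. In step 1, relations \eqref{four}, \eqref{dstep} and $\inner r{\tz-z^*}\ge-\varepsilon$ give $(1-\sigma)V(\tz,u)\le V(z^*,u)-V(z^*,u^+)$. Summing and using \eqref{res}, we see that the framework stops once $2^J\ge8N^2/(1-\sigma)$. This proves the theorem if $\sigma\kappa\ge N^2$. Otherwise, both $1+\Gamma$ and $N\sqrt{(1+\Gamma)/(1-\sigma)}$ are at most $L:=(1+\sqrt{\sigma\kappa})N/(1-\sigma)$. By Lemma~\ref{lem:stage}, the framework then also stops once $2^J\ge300L$.
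\end{proof}

\section{A lower bound for black-box NE-HPE methods}\label{sec:low}

This section shows that Framework A is optimal for each fixed $\sigma$. The first subsection states and discusses the result, and the second one proves it.

\subsection{The lower bound and its consequences}

\begin{theorem}\label{th:low}
Let $0<m\le M$, $\lambda,\rho,d_0>0$ and $\sigma\in[0,1)$. Suppose that a possibly randomized black-box method makes at most $K$ calls and outputs a $\rho$-solution with probability at least $2/3$, for every instance with these parameters and every $\sigma$-oracle. Then
\[
K+1\ge\max\Big\{\frac N6,\ \min\big\{2^{-14}\sigma N^2,\ 2^{-7}\sqrt{\sigma\kappa}\,N\big\}\Big\}.
\]
The hypothesis is needed only for the Euclidean space of dimension $640(K+1)^4+1$, for one separable function $w$, and for oracles that always return $\varepsilon=0$.
\end{theorem}

Theorems~\ref{th:up} and~\ref{th:low} immediately give the following.

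\begin{corollary}\label{cor:main}
For $N\ge12$ and unrestricted dimension, the optimal number of calls is given by \eqref{main}, with constants depending only on $\sigma$. If moreover $\sigma\le1/2$ and $\kappa\le\sigma N^2$, it is $\Theta((1+\sqrt{\sigma\kappa})N)$ with absolute constants.
\end{corollary}

We add three comments. First, the output in Theorem~\ref{th:low} may be any point, and no certificate $(r,\varepsilon)$ is required. Second, the bound is a worst case over all oracles allowed by \eqref{step}, and a particular solver may behave better. Third, the two theorems do not determine the dependence on $\sigma$ as $\sigma\to1$, or in general as $\sigma\to0$ with $\kappa>\sigma N^2$.

The hard instance is a product of two operators. The first one is a chain that reveals one link per call. Until its end is reached, the Bregman length of every step stays large, even where the residual is small, because $w$ is nearly flat there. The relative error condition allows the oracle to spend a fraction of this length on the second operator, which is one-dimensional, and thereby to conceal its zero.

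\subsection{Proof of Theorem~\ref{th:low}}

In this subsection all norms are Euclidean. Let
\[
n=K+1,\quad p=640n^3,\quad \alpha=\frac1{4\sqrt n},\quad \gamma=\sqrt{1-\alpha^2},\quad
E=\frac{\min\{1,\kappa/n\}}{128},\quad \delta=\sqrt{\frac{\sigma E}2}.
\]
We normalize $d_0=3n$, so that $\rho=\sqrt{3n}/N$. Let $h$ be the even function with $h(0)=0$ and
\begin{equation}\label{h}
h'(t)=t\quad(0\le t\le1),\qquad h'(t)=1+(t-1)/\kappa\quad(t\ge1).
\end{equation}
On $\Z=\R\times(\R^p)^n$, let $z_0=0$ and let $w$ be the sum of $h$ over all coordinates. It is $(1/\kappa,1)$-regular. We keep the symbols $w$ and $V$ for the corresponding functions on a subset of the coordinates. For $\xi\in\R^p$, we write $\xi[j]$ for its $j$-th entry and $\xi[-j]$ for the vector of its other entries. The unit vectors of $\R^p$ are $e_1,\dots,e_p$.

The operator depends on hidden indices $j_1,\dots,j_n\in\{1,\dots,p\}$ and a hidden sign $\omega\in\{-1,1\}$. For $q=(q_1,\dots,q_n)\in(\R^p)^n$, define $\varphi_0=2$ and
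\[
\varphi_i=\varphi_i(q):=\min\big\{2,\max\{0,\gamma q_i[j_i]-\alpha\|q_i[-j_i]\|\}\big\},\qquad
\Phi(q):=(\varphi_0e_{j_1},\dots,\varphi_{n-1}e_{j_n}).
\]
Since $\gamma^2+\alpha^2=1$, each $\varphi_i$ is a $1$-Lipschitz function of $q_i$, and so $\Phi$ is nonexpansive. By Minty's correspondence \cite{Minty}, the pairs
\[
(x(q),r(q)):=\Big(\frac{q+\Phi(q)}2,\frac{q-\Phi(q)}2\Big),\qquad q\in(\R^p)^n,
\]
form the graph of a maximal monotone operator $F$. Set
\[
f_\omega(t):=t-\omega\max\{0,\delta-|t|\},\qquad T(t,x):=\{f_\omega(t)\}\times F(x).
\]
The function $f_\omega$ is nondecreasing and $2$-Lipschitz, so $T$ is maximal monotone. Also,
\begin{equation}\label{fom}
f_\omega(t)=t\ \text{ if }|t|\ge\delta,\qquad |f_\omega(t)|\ge\delta\ \text{ if }\omega t\le0 .
\end{equation}
The point $x^*=(2\gamma^{i-1}e_{j_i})_{i=1}^n$ is fixed by $\Phi$. Hence $z^*=(\omega\delta/2,x^*)$ is a zero of $T$, and $(dw)_0(z^*)\le\|z^*\|^2/2\le3n$.

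We say that $\xi\in\R^p$ \emph{misses} $j$ if $2|\xi[j]|\le\alpha\|\xi[-j]\|$. If it does not, then $\xi[j]^2>\|\xi\|^2/(64n+1)$. Thus every $\xi$ misses all but at most $64n$ indices. The next result describes the exact proximal step for $F$.

\begin{lemma}\label{lem:chain}
For every $u\in(\R^p)^n$ there is a unique $q$ with $\nabla w(x(q))+r(q)=u$. The $i$-th blocks of $q$, $x(q)$ and $r(q)$ are determined by $u_i$ and the vector $\varphi_{i-1}e_{j_i}$. If $u_i$ misses $j_i$, then $\varphi_i=0$.
\end{lemma}
\begin{proof}
The entry $c=q_i[j]$ must satisfy
\begin{equation}\label{block}
h'\Big(\frac{c+\phi}2\Big)+\frac{c-\phi}2=u_i[j],\qquad \phi:=(\varphi_{i-1}e_{j_i})[j]\in[0,2].
\end{equation}
The left side is an increasing bijection of $\R$ as a function of $c$. Solving for $i=1,\dots,n$ in turn gives the first two claims. If $j\ne j_i$, then $\phi=0$, and $|h'(t)|\le|t|$ gives $|c|\ge|u_i[j]|$. If $j=j_i$, then $h'(t)\ge\min\{t,1\}$ gives $u_i[j]\ge\min\{c,c/2\}$, so $c\le2|u_i[j]|$. Therefore
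\[
\gamma q_i[j_i]-\alpha\|q_i[-j_i]\|\le2|u_i[j_i]|-\alpha\|u_i[-j_i]\|,
\]
and the last claim follows.
\end{proof}

The following estimate is the key to the proof. When $\varphi_n=0$, part (a) only forces the squared residual to be of order $1/n$, while part (b) forces the Bregman length of the step to be of order $\min\{1,\kappa/n\}$.

\begin{lemma}\label{lem:key}
Let $x=x(q)$ and $r=r(q)$. Then:
\begin{itemize}
\item[(a)] $\varphi_n\ge15/8-(1/2+2\sqrt n)\|r\|$;
\item[(b)] if $\varphi_n=0$, then $V(x,\nabla w(x)+r)\ge E$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $\tau_i=\max\{0,-r_i[j_i]\}$ and $\beta_i=\|r_i[-j_i]\|$. From $q=\Phi(q)+2r$ and $x=\Phi(q)+r$ we get
\[
q_i[j_i]\ge\varphi_{i-1}-2\tau_i,\qquad \|q_i[-j_i]\|=2\beta_i,\qquad x_i[j_i]\ge\varphi_{i-1}-\tau_i .
\]
As $0\le\varphi_{i-1}\le2$ and $1-\gamma\le\alpha^2$, it follows that $\varphi_i\ge\varphi_{i-1}-2\alpha^2-2\tau_i-2\alpha\beta_i$. We have $2n\alpha^2=1/8$ and $2\alpha\sum_i\beta_i\le\|r\|/2$, and hence
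\begin{equation}\label{drop}
\varphi_i\ge\frac{15}8-\frac{\|r\|}2-2\sum_{l\le i}\tau_l,\qquad i=0,\dots,n.
\end{equation}
Since $\sum_l\tau_l\le\sqrt n\|r\|$, this proves (a).

(b) If $\|r\|>1/8$, the claim follows from Lemma~\ref{lem:basic}(a). Assume that $\|r\|\le1/8$. By \eqref{drop} with $i=n$, there is a smallest $\ell$ with $\tau_1+\dots+\tau_\ell\ge1/8$. For $i\le\ell$, \eqref{drop} gives $\varphi_{i-1}\ge25/16$, and so $x_i[j_i]\ge25/16-1/8\ge5/4$.

For scalars $y\ge5/4$ and $\tau\ge0$, definition \eqref{h} yields
\[
V(y,h'(y)-\tau)=\int_0^\tau\big[y-(h')^{-1}(h'(y)-s)\big]\,ds\ \ge\ \int_0^\tau\min\{\kappa s,1/4\}\,ds=:\chi(\tau).
\]
The function $\chi$ is convex and increasing, $\chi(0)=0$, and $\chi(\tau)\ge(\tau/2)\min\{\kappa\tau,1/4\}$. Since $V$ is a sum of nonnegative scalar terms, Jensen's inequality gives
\[
V(x,\nabla w(x)+r)\ge\sum_{i\le\ell}\chi(\tau_i)\ge n\chi\Big(\frac1{8n}\Big)\ge\frac1{16}\min\Big\{\frac\kappa{8n},\frac14\Big\}\ge E.\qedhere
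\]
\end{proof}

We can now define the oracle. When called at $(s,u)\in\R\times(\R^p)^n$, it computes $q$ as in Lemma~\ref{lem:chain} and chooses $\tilde t$ as follows:
\begin{itemize}
\item[\bf O1)] if $\varphi_n>0$, then $\tilde t$ solves $h'(t)+f_\omega(t)=s$;
\item[\bf O2)] if $\varphi_n=0$ and $|s|\ge2\delta$, then $\tilde t$ solves $h'(t)+t=s$;
\item[\bf O3)] if $\varphi_n=0$ and $|s|<2\delta$, then $\tilde t=\delta$ for $s\ge0$ and $\tilde t=-\delta$ for $s<0$.
\end{itemize}
It returns $\tz=(\tilde t,x(q))$, $u^+=(s-f_\omega(\tilde t),\,u-r(q))$ and $\varepsilon=0$.

\begin{lemma}\label{lem:oracle}
This map is a $\sigma$-oracle for $T$. If $\varphi_n=0$, its answer does not depend on $\omega$.
\end{lemma}
\begin{proof}
The inclusion in \eqref{dstep} holds by construction. Note that $\delta\le1$. In cases O2 and O3 we have $|\tilde t|\ge\delta$, so $f_\omega(\tilde t)=\tilde t$ by \eqref{fom}. This proves the second claim and shows that the step is exact in cases O1 and O2. In case O3, only the first coordinate is inexact, and both $\tilde t$ and $s-\tilde t$ lie in $[-1,1]$. By Lemma~\ref{lem:key}(b),
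\[
V(\tz,u^+)=\tfrac12(2\tilde t-s)^2\le2\delta^2=\sigma E\le\sigma V(x(q),u)\le\sigma V(\tz,(s,u)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
Draw $j_1,\dots,j_n,\omega$ uniformly and independently, and fix the random seed of the method. We may assume that it makes exactly $K$ calls and is defined for arbitrary sequences of answers.

Consider a simulated run in which the $k$-th call is answered as above, except that $\varphi_k,\dots,\varphi_n$ are replaced by $0$, in \eqref{block} as well as in $\Phi$ and O1--O3. This answer depends only on the query and on $j_1,\dots,j_k$. Let $u^k\in(\R^p)^n$ be the second component of the $k$-th query for $k\le K$. Let $\hat z=(\hat t,\hat x)$ be the output, and put $u^n=\hat x$. Then $u^k$ is a function of $j_1,\dots,j_{k-1}$ only. Hence, with probability at least $1-n^2\cdot64n/p=9/10$,
\begin{equation}\label{good}
u^k_i\ \text{ misses }j_i\quad\text{whenever }1\le k\le i\le n .
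\end{equation}
In this event the simulated and the true runs coincide, by Lemma~\ref{lem:chain} and induction on $k$. Moreover, the simulated output is independent of $\omega$, so $\omega\hat t\le0$ with probability at least $1/2$. Both events thus occur with probability at least $2/5$. Averaging over the seed and using $2/5+2/3>1$, we find a realization in which \eqref{good} holds, $\omega\hat t\le0$, and $\hat z$ is a $\rho$-solution.

Take $\hat r\in T^{[\varepsilon]}(\hat z)$ with $\|\hat r\|\le\rho$ and $\varepsilon\le\rho^2$. By Minty's theorem, $\hat z+\hat r=z'+r'$ for some $z'=(t',x')$ and $r'\in T(z')$. Then $-\varepsilon\le\inner{\hat r-r'}{\hat z-z'}=-\|\hat z-z'\|^2$, so
\[
\|\hat z-z'\|\le\rho,\qquad\|r'\|\le2\rho .
\]
The second components of $z'$ and $r'$ are $x(q)$ and $r(q)$, where $q$ is the second component of $\hat z+\hat r$. Since $\hat x_n$ misses $j_n$, we have $\varphi_n(\hat x)=0$, and therefore $\varphi_n(q)\le\rho$. Lemma~\ref{lem:key}(a) now gives
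\[
15/8\le(2+4\sqrt n)\rho\le6\sqrt3\,n/N,
\]
so $n\ge N/6$. Next, \eqref{fom} gives $\delta\le|f_\omega(\hat t)|\le|f_\omega(t')|+2\rho\le4\rho$. After squaring, this reads
\[
\sigma N^2\min\{1,\kappa/n\}\le12288\,n\le2^{14}n .
\]
Hence $n\ge2^{-14}\sigma N^2$ or $n\ge2^{-7}\sqrt{\sigma\kappa}\,N$.
\end{proof}

\section{The worst case of a regularized NE-HPE framework}\label{sec:reg}

This section studies the framework of \cite{GMM}. It takes NE-HPE steps for a regularized operator, so Theorem~\ref{th:low} does not apply to it. The results are stated in the first subsection and proved in the second.

\subsection{The framework and its worst-case iteration-complexity}

Below is Framework 3 of \cite{GMM} with constant stepsize $\lambda$, without summable errors, and with the tolerances of \eqref{sol}.

\medskip\noindent
\fbox{\begin{minipage}{0.96\textwidth}
{\bf Framework B} (The dynamic regularized NE-HPE framework of \cite{GMM}).
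\begin{itemize}
\item[(0)] Set $\mu=1/\lambda$;
\item[(1)] let $S=\mu(\nabla w-\nabla w(z_0))$; for $k=1,2,\dots$, pick any $(\tz_k,z_k,\varepsilon_k)$ with $\varepsilon_k\ge0$ and
\begin{gather*}
r_k:=\lambda^{-1}[\nabla w(z_{k-1})-\nabla w(z_k)]\in S(\tz_k)+T^{[\varepsilon_k]}(\tz_k),\\
(dw)_{z_k}(\tz_k)+\lambda\varepsilon_k\le\sigma(dw)_{z_{k-1}}(\tz_k),
\end{gather*}
until $\|r_k\|_*\le\rho/2$ and $\varepsilon_k\le\lambda\rho^2/M$;
\item[(2)] if $\|r_k-S(\tz_k)\|_*\le\rho$, output $\tz_k$; otherwise halve $\mu$ and return to step 1.
\end{itemize}
\end{minipage}}

\medskip
An execution of step 1 is called a cycle. The \emph{worst case} of the framework is the largest total number of iterations in its cycles, over all instances of any dimension with the given parameters and over all admissible choices in step 1.

\begin{theorem}\label{th:reg}
Let $\sigma\in(0,1)$, $N\ge4$ and $Q=N+\sqrt{\kappa N}$. With constants depending only on $\sigma$:
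\begin{itemize}
\item[(a)] if $\kappa\le N^3$, the worst case of Framework B is $\Theta\big(Q\log(1+N^2/Q)\big)$;
\item[(b)] if $\kappa>N^3$, it is $\Omega(N^2)$ and $\cO(N^2\log N)$.
\end{itemize}
\end{theorem}

\begin{proposition}\label{pr:admm}
For every $\rho\in(0,1/4]$ there is a linearly constrained convex program satisfying the assumptions of \cite[Section 4]{GMM}, with $d_0=1$, on which DR-ADMM with $\beta=\theta=1$, $H=I$ and $G=0$ performs more than $(12\rho)^{-1}\log(1/\rho)$ iterations.
\end{proposition}

These results have three consequences. First, without a bound on $\kappa$, Framework B is no faster in the worst case than the plain NE-HPE method. Second, neither of Frameworks A and B dominates the other. For bounded $\kappa$, Framework A saves a factor $\log N$. For $\kappa=N$, Framework B takes $\Theta(N\log N)$ iterations, while every black-box method needs $\Omega(N^{3/2})$ calls. Thus regularizing inside the subproblem, as \cite{GMM} does, is strictly more powerful than any scheme wrapped around \eqref{step}. Third, the bound of \cite[Theorem 4.1]{GMM} for the DR-ADMM class is of the right order.

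\subsection{Proofs of Theorem~\ref{th:reg} and Proposition~\ref{pr:admm}}

We normalize $d_0=1$, so that $\rho=1/N$, and write $\psi(x):=x\log(1+N^2/x)$.

\begin{lemma}\label{lem:cycle}
The cycle with parameter $\mu$ has at most $1+33\psi(Q_\mu)/(1-\sigma)$ iterations, where $Q_\mu:=1/\mu+\sqrt{\kappa/\mu}$. It is the last cycle if $1/\mu\ge10N/\sqrt{1-\sigma}$.
\end{lemma}
\begin{proof}
Let $\bar z$ be the zero of $S+T$, and put $u_k=\nabla w(z_k)$, $\tilde u_k=\nabla w(\tz_k)$ and
\[
A_k=V(\bar z,u_k),\qquad B_k=V(\tz_k,u_{k-1}),\qquad C_k=V(\bar z,\tilde u_k).
\]
Lemma~\ref{lem:basic}(c) gives $A_0\le1$. As in \cite[Lemma 2.5]{GMM}, the inequality $\inner{r_k}{\tz_k-\bar z}\ge\mu C_k-\varepsilon_k$, identity \eqref{four} and the error condition imply
\begin{equation}\label{dec}
A_{k-1}-A_k\ge(1-\sigma)B_k+\mu C_k .
\end{equation}
On the other hand, by \eqref{four}, Lemma~\ref{lem:basic}(a) and $\mu\le1$,
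\[
A_{k-1}=B_k+C_k+\inner{\tilde u_k-u_{k-1}}{\bar z-\tz_k}\le B_k+C_k+2\sqrt{\kappa B_kC_k}\le Q_\mu(B_k+\mu C_k).
\]
If iteration $k$ does not end the cycle, then $\rho^2\le32B_k$ by \eqref{res}, and hence
\[
A_{k-1}+Q_\mu\rho^2\le\frac{33Q_\mu}{1-\sigma}(A_{k-1}-A_k).
\]
Each such iteration multiplies $A_k+Q_\mu\rho^2$ by at most $1-(1-\sigma)/(33Q_\mu)$. This quantity stays in $[Q_\mu\rho^2,1+Q_\mu\rho^2]$, which proves the first claim.

Finally, \eqref{dec} and Lemma~\ref{lem:basic}(a) give
\[
\|\tilde u_k-u_0\|_*\le\sqrt{2B_k}+\sqrt{2A_{k-1}}+\sqrt{2A_0}\le5/\sqrt{1-\sigma}.
\]
Under the stated condition on $\mu$ we thus have $\|S(\tz_k)\|_*\le\rho/2$, and the test in step 2 succeeds.
\end{proof}

For the lower bounds, let $\bar\mu\le1$ be the power of $2$ in $(2\rho,4\rho]$. We call an integer $K$ \emph{attainable} if there are a Euclidean space, a $(1/\kappa,1)$-regular $w$ and a maximal monotone $T$ with the following two properties: $T$ has a zero $z^*$ with $(dw)_0(z^*)\le1/2$; and the cycle with $\mu=\bar\mu$ and $z_0=0$ admits choices for which $\|r_k\|>\rho/2$ for $k=1,\dots,K$.

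\begin{lemma}\label{lem:gate}
If $K$ is attainable, then the worst case of Framework B exceeds $K$.
\end{lemma}
\begin{proof}
Append a coordinate $t$ with kernel $t^2/2$, operator $\partial(2\rho|\cdot-1|)$ and starting value $0$. The product operator has a zero at Bregman distance at most $1$ from the origin. Take exact steps in $t$, which preserves the error condition. In a cycle with $\mu\ge\bar\mu$, induction gives
\[
t_k=\frac{t_{k-1}+2\rho}{1+\mu}\le\frac{2\rho}\mu<1 .
\]
The $t$-component of $r_k-S(\tz_k)$ is then $-2\rho$, so the test in step 2 fails. Hence the framework, run with exact steps while $\mu>\bar\mu$, reaches the cycle with $\mu=\bar\mu$. There we use the given choices.
\end{proof}

\begin{lemma}\label{lem:rot}
The integer $\lfloor(N/12)\log N\rfloor$ is attainable with $w=\|\cdot\|^2/2$ and exact steps.
\end{lemma}
\begin{proof}
Identify $\R^2$ with $\mathbb C$ and let $T(z)=\mathrm i\sqrt{\bar\mu}\,(z-1)$. Exact steps satisfy $z_{k-1}-z_k=\bar\mu z_k+T(z_k)$, so $r_k=-\mathrm i\sqrt{\bar\mu}\,(1+\bar\mu+\mathrm i\sqrt{\bar\mu})^{-k}$. For $k\le(N/12)\log N$ we obtain
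\[
\|r_k\|=\sqrt{\bar\mu}\,(1+3\bar\mu+\bar\mu^2)^{-k/2}\ge\sqrt{\bar\mu}\,\mathrm e^{-3\bar\mu k/2}\ge\sqrt{\bar\mu/N}>\rho .\qedhere
\]
\end{proof}

In the next example, all but one of the coordinates of $\tz_k$ stay in a region where $w$ is nearly flat, so the regularization has almost no effect on them. Their motion compensates for an oscillation in the remaining coordinate.

\begin{lemma}\label{lem:flat}
Suppose that $N\le\kappa\le N^3$ and $P:=\sigma^2\sqrt{\kappa N}/1200\ge2$. Then the integer $K=\lceil(P/2)\log(N^2/(36P))\rceil$ is attainable.
\end{lemma}
\begin{proof}
Let $a=\sqrt{\sigma/(2P)}$, $b=17/a$ and $s_k=(1-1/P)^{(k-1)/2}/(6\sqrt P)$ for $k=1,\dots,K$. Since $b^2=578P/\sigma$, $\bar\mu\le4/N$ and $1-1/P\ge \mathrm e^{-2/P}$, we have
\begin{equation}\label{par}
\frac{b^2}\kappa\le\frac\sigma2,\qquad\frac{\bar\mu b^2P}\kappa\le1,\qquad\sum_{j\ge k}s_j^2\le Ps_k^2,\qquad s_k\ge\rho .
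\end{equation}
With $h$ as in \eqref{h}, define the $(1/\kappa,1)$-regular function
\[
w(x,y)=\sum_{j=1}^K(as_j)^2\,h\Big(\frac{x_j}{as_j}\Big)+\frac{y^2}2,\qquad(x,y)\in\R^K\times\R .
\]
Let $y_0=0$. For $k=1,\dots,K$, let $y_k=(-1)^ks_k$, $z_k=(x^k,y_k)$, $\tz_k=(\tilde x^k,y_k)$ and $\varepsilon_k=0$, where
\[
x^k_j=\begin{cases}(a+b)s_j,&j\le k,\\0,&j>k,\end{cases}\qquad
\tilde x^k_j=\begin{cases}(a+b)s_j,&j<k,\\as_j,&j\ge k.\end{cases}
\]
Denoting by $e_k$ the unit vectors of $\R^K$, we have
\[
r_k=\big(-(a+b/\kappa)s_ke_k,\ y_{k-1}-y_k\big),\qquad s_k\le|y_{k-1}-y_k|\le3s_k .
\]
In particular, $\|r_k\|\ge\rho$. The error condition holds because, by \eqref{par},
\[
(dw)_{z_k}(\tz_k)=\frac{b^2s_k^2}{2\kappa}+\frac{a^2}2\sum_{j>k}s_j^2\le\frac{\sigma s_k^2}2\le\sigma(dw)_{z_{k-1}}(\tz_k).
\]

It remains to find $T$ with $v_k:=r_k-\bar\mu\nabla w(\tz_k)\in T(\tz_k)$ for all $k$. Let $k<l$. Since $\tilde x^k-\tilde x^l=-b\sum_{k\le j<l}s_je_j$, the $x$-components contribute to $\inner{v_k-v_l}{\tz_k-\tz_l}$ the amount
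\[
\Big(a+\frac b\kappa\Big)bs_k^2-\frac{\bar\mu b^2}\kappa\sum_{k\le j<l}s_j^2\ \ge\ 17s_k^2-s_k^2=16s_k^2 .
\]
The $y$-components of $v_k$ and $v_l$ are at most $4s_k$ in absolute value, and $|y_k-y_l|\le2s_k$. They therefore contribute at least $-16s_k^2$. So the set $\{(\tz_k,v_k)\}$ is monotone. By Proposition~\ref{pr:df}, it extends to a maximal monotone $T$ with a zero $z^*$ in the convex hull of the points $\tz_k$. Finally,
\[
(dw)_0(z^*)=w(z^*)\le\max_kw(\tz_k)\le\Big(\frac{a^2}2+ab+\frac{b^2}{2\kappa}\Big)Ps_1^2+\frac{s_1^2}2\le18Ps_1^2=\frac12 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:reg}]
We begin with the upper bounds. Let $c=20/\sqrt{1-\sigma}$. By Lemma~\ref{lem:cycle}, the last cycle has $1/\mu\le cN$, so there are $\cO(\log N)$ cycles. Since $\psi\le N^2$, the total number of iterations is $\cO(N^2\log N)$ for every $\kappa$. Moreover, the $i$-th cycle before the last has $Q_\mu\le c2^{-i/2}Q$. As $\psi$ is increasing and $\psi(cx)\le c\psi(x)$,
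\[
\sum_\mu\psi(Q_\mu)\le c\sum_{i\ge0}\psi(2^{-i/2}Q)\le c\sum_{i\ge0}2^{-i/2}\big(\psi(Q)+iQ\big)=\cO(\psi(Q)+Q).
\]
If $\kappa\le N^3$, then $Q\le2N^2$ and $\psi(Q)\ge Q\log(3/2)$. This gives the upper bound in (a).

For the lower bound in (a) we use Lemma~\ref{lem:gate}. If $\kappa\le N$, then $\psi(Q)\le2N\log(1+N)$, and Lemma~\ref{lem:rot} suffices. Let $N\le\kappa\le N^3$ and let $P$ be as in Lemma~\ref{lem:flat}. Then $P\ge\sigma^2Q/2400$ and
\[
\frac{N^2}{36P}\ge\frac{33N^2}{\sqrt{\kappa N}}\ge1+\frac{N^2}Q .
\]
If $P\ge2$, that lemma gives an attainable $K\ge\sigma^2\psi(Q)/4800$. If $P<2$, then $N\le Q\le4800/\sigma^2$, so $\psi(Q)$ is bounded in terms of $\sigma$ and the claim is trivial.

The lower bound in (b) follows from (a) with $\kappa=N^3$, because a $(1/N^3,1)$-regular function is $(1/\kappa,1)$-regular for every $\kappa>N^3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:admm}]
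Consider $\min\{f(y)+g(s):Cy+Ds=c\}$ with $y\in\R$, $s\in\R^2$ and
\[
f=0,\qquad C=0,\qquad g(s)=2\rho\,|s[2]-1|,\qquad Ds=\sqrt{\bar\mu}\,s[1],\qquad c=\sqrt{\bar\mu},
\]
and start DR-ADMM at the origin. The solutions have $s=(1,1)$ and multiplier $x=0$. Thus assumption B1 of \cite{GMM} holds, B2 holds with $x=0$, and $d_0=1$. For our parameters, \cite[Lemma 4.2]{GMM} states that the iterates of a cycle satisfy $\tilde x_k=x_k$ and
\[
s_{k-1}-s_k\in\partial g(s_k)-D^*x_k+\mu s_k,\qquad x_{k-1}-x_k=Ds_k-c+\mu x_k .
\]
With $z=s[1]+\mathrm ix$ and $t=s[2]$, these are the exact steps in the proofs of Lemmas~\ref{lem:rot} and~\ref{lem:gate}. The values of $\mu$ and the two stopping tests of DR-ADMM are those of Framework B, and $y$ does not enter them. The two lemmas give the result.
\end{proof}

We close by noting that the term $\sqrt{\kappa N}$ in Theorem~\ref{th:reg} comes from the update rule of Framework B and not from its subproblems. Suppose that, after each iteration, $u_k$ is replaced by $(u_k+\mu\tilde u_k)/(1+\mu)$, as in the strongly monotone mirror prox method of \cite{CST}. By \eqref{dec} and convexity, the new value of $A_k$ satisfies $(1+\mu)A_k\le A_{k-1}-(1-\sigma)B_k$, and hence $2(A_{k-1}-A_k)\ge\mu A_{k-1}+(1-\sigma)B_k$. The proof of Lemma~\ref{lem:cycle} then applies with $Q_\mu=1/\mu$ and with $33$ replaced by $66$, which gives $\cO(N\log N)$ iterations for every $\kappa$. For $\kappa\ge N^2$, the gap between regularized steps and black-box steps is therefore quadratic, up to a logarithm.

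\appendix
\section{Two auxiliary results}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
We have $V(z,u)=\sup_d\{\inner{u-\nabla w(z)}d-(dw)_z(z+d)\}$, and $(dw)_z(z+d)$ lies between $\|d\|^2/(2\kappa)$ and $\|d\|^2/2$. This proves (a), as well as $V(z,u)\le\kappa\|u-\nabla w(z)\|_*^2/2$.

For (b), write $u=\nabla w(z')$. By \eqref{four} and the bounds just obtained,
\[
V(z,u+g)=V(z,u)+\inner g{z'-z}+V(z',u+g)\le V(z,u)+\sqrt{2\kappa V(z,u)}\,\|g\|_*+\frac\kappa2\|g\|_*^2 .
\]

In (c), the sum is maximal monotone because $\nabla w$ has full domain, and it has a unique zero because it is strongly monotone \cite[Corollary 12.44 and Proposition 12.54]{RW}. As in \cite[Lemma 3.1]{GMM}, monotonicity of $A$ and \eqref{four} give
\[
0\ge\inner{\nabla w(\bar z)-v}{\bar z-z}=V(z,\nabla w(\bar z))-V(z,v)+V(\bar z,v).\qedhere
\]
\end{proof}

The second result is a special case of the extension theorem of Debrunner and Flor \cite{DF}.

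\begin{proposition}\label{pr:df}
Every nonempty finite monotone set $\{(z_k,v_k)\}$ lies in the graph of a maximal monotone operator having a zero in the convex hull of the points $z_k$.
\end{proposition}
\begin{proof}
The matrix $W_{kl}=\inner{v_k}{z_k-z_l}$ satisfies $W_{kl}+W_{lk}\ge0$, so $\pi^\top W\pi\ge0$ for every probability vector $\pi$. By the minimax theorem, some probability vector $\pi$ has $W\pi\ge0$. For $z^*=\sum_l\pi_lz_l$, this means that $\inner{v_k}{z_k-z^*}\ge0$ for all $k$. Add $(z^*,0)$ to the set and take a maximal monotone extension.
\end{proof}

\end{document}
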